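# Lower Bounds on the Transient Times of Network-Oblivious Linear Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents uses stochastic gradients to minimize a strongly convex average of smooth costs. Huang and Pu showed that exact diffusion with adaptive stepsizes (EDAS) reaches the centralized rate after $\mathcal O(n/(1-\lambda_2))$ iterations, and they left open a lower bound for a general class of methods. We prove one, on every network, for stable finite-memory linear methods whose coefficients are polynomials in the mixing matrix, fixed independently of the network. The class contains DSGD, EXTRA, EDAS, gradient tracking and their fixed-momentum versions. The stepsizes may be any deterministic sequence, even one tuned to the network. For the mean squared error of the agents' current iterates, the transient time of every such method is $\Omega(n/(1-\lambda_2))$ in the worst case. With equal noise levels it is $\Omega(n^2)$ on rings and $\Omega(n\log n)$ on square grids. For strongly convex local costs with bounded initial error and heterogeneity, EDAS meets our bound up to an additive term of order $(n/(1-\lambda_2)^2)^{1/3}$, which no choice of its stepsizes removes. In that setting EDAS is optimal in the class on rings and grids, where its transient time is $\Theta(n^2)$ and $\Theta(n\log n)$. The previous bounds were $\mathcal O(n^3)$ and $\mathcal O(n^2)$.

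## 1. Introduction

Agents $1,\dots,n$, linked by a connected graph, wish to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
At iteration $k$, agent $i$ holds $x_{i,k}$ and observes $g_{i,k}=\nabla f_i(x_{i,k})+\xi_{i,k}$.

**Assumption 1.1.** Given all earlier samples, the errors $\xi_{1,k},\dots,\xi_{n,k}$ are independent, have mean zero, and have second moments at most $\sigma_1^2,\dots,\sigma_n^2$.

Let $\bar\sigma^2=\frac1n\sum_i\sigma_i^2>0$. If $f$ is $\mu$-strongly convex with minimizer $x^*$, centralized stochastic gradient descent (SGD) has error of order $\bar\sigma^2/(n\mu^2k)$. The *transient time* $K_T(C)$ of a distributed method is the least integer $K\ge1$ such that
$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,k}-x^*\|^2\le\frac{C\bar\sigma^2}{n\mu^2k}\tag{1.1}$$
holds for all $k\ge K$. This is the notion used by Huang and Pu [1], with the constant made explicit.

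In [1], the transient time of EDAS is bounded by $\mathcal O(n/(1-\lambda_2))$, where $\lambda_2$ is the second eigenvalue of the mixing matrix. The simulations there suggest that the bound is sharp on rings and grids. Shorter transient times have since been obtained by tuning momentum parameters, or the number of gossip rounds, to $\lambda_2$. In EDAS, only the stepsize is tuned to the network.

We ask how far the result of [1] can be improved by methods of this second kind. In the worst case it cannot be improved, whatever the memory and the stepsizes. On rings and grids it can be improved polynomially, and EDAS itself achieves the best possible order.

### 1.1. Related Work

Several lower bounds concern a single algorithm. Distributed SGD (DSGD) needs $\Omega(n/(1-\lambda_2)^2)$ iterations with heterogeneous data [2], and $\tilde\Omega(n/(1-\lambda_2))$ in the worst case with homogeneous data [3]. Constant-stepsize gradient tracking is treated in [4]. The closest result for a class of algorithms is [5], which gives minimax bounds over two parametrized families, accelerated momentum tracking and SPARKLE. Our bound covers recursions of any order, holds on each network separately, and allows every stepsize sequence.

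Bounds for unrestricted algorithms scale as $(1-\lambda_2)^{-1/2}$ [6]. Tuned methods reach transient times $\tilde{\mathcal O}((1-\lambda_2)^{-1/2})$ [3], $\tilde{\mathcal O}(\sqrt{n/(1-\lambda_2)})$ [7] and $\tilde{\mathcal O}(n+n^{1/3}/\sqrt{1-\lambda_2})$ [5]. Their coefficients depend on the network, so they lie outside our class.

The whole spectrum is known to govern the effect of noise. Upper bounds of this type exist for DSGD [8, 9] and gradient tracking [4], and Kemeny's constant appears in noisy consensus [10]. For time-invariant consensus on tori, [11, 12] show that certain local static and dynamic controllers cannot improve the scaling of the steady-state variance. Those papers are close to ours in spirit. Here the system is time-varying, the horizon is finite, and the graph is arbitrary. Lower bounds for methods that are oblivious to a problem parameter go back to [13].

| Network | Bound in [1] | Every oblivious method | EDAS, best stepsizes |
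|---|---|---|---|
| Worst case for given $\lambda_2$ | $\mathcal O(\frac n{1-\lambda_2})$ | $\Omega(\frac n{1-\lambda_2})$ | $\Theta(\frac n{1-\lambda_2})$ |
| Ring | $\mathcal O(n^3)$ | $\Omega(n^2)$ | $\Theta(n^2)$ |
| Square grid | $\mathcal O(n^2)$ | $\Omega(n\log n)$ | $\Theta(n\log n)$ |
| Star | $\mathcal O(n^2)$ | $\Omega(n^2)$ | $\Theta(n^2)$ |
| Two cliques joined by an edge | $\mathcal O(n^3)$ | $\Omega(n)$ | $\Theta(n^{5/3})$ |

*Table 1. Transient times for equal noise levels, a sufficiently large fixed $C$, and the weights of Section 5. The last column assumes strongly convex local costs and the normalization (4.2).*

### 1.2. Main Contribution

First, Theorem 4.1 bounds the transient time of every network-oblivious method (Definition 2.1) from below by an explicit function of the spectrum. This answers, for that class, the question that closes [1]. The main difficulty is that an arbitrary stepsize sequence sits between two arbitrary linear filters, so there is no transfer function to analyze.

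Second, Theorem 4.2 shows that data heterogeneity imposes a further delay on EDAS for every stepsize sequence.

Third, Theorem 4.3 gives an upper bound for EDAS in terms of the same two quantities. For strongly convex local costs, under (4.2), this determines its transient time on every large network. The stepsizes that attain it do not depend on the network. If only $f$ is strongly convex, as in [1], we obtain $\mathcal O(n^{2+\varepsilon})$ on rings and $\mathcal O(n^{1+\varepsilon})$ on grids.

### 1.3. Notation

The matrices $\mathbf x_k,\mathbf g_k,\boldsymbol\xi_k\in\mathbb R^{n\times p}$ have one row per agent, and $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. Put $\mathbf x^*=\mathbf 1x^{*\top}$, $\mathbf b=\nabla F(\mathbf x^*)$, $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi^\perp=I-\Pi$. Then $\Pi\mathbf b=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and ${}^+$ for the pseudoinverse. All agents start at the same deterministic point.

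**Assumption 1.2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 1.3.** The mixing matrix $W$ is symmetric, nonnegative, stochastic and supported on the graph. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge\underline\lambda$, for a fixed $\underline\lambda\in(0,\frac12]$.

These assumptions are in force throughout. Let $\Delta=I-W$, $\delta_j=1-\lambda_j$ and $\delta=\delta_2$. Take orthonormal eigenvectors $u_j$ with $u_1=\mathbf 1/\sqrt n$, and put $\nu_j=\sum_iu_j(i)^2\sigma_i^2/\bar\sigma^2$. Then $\nu_1=1$ and $\sum_j\nu_j=n$. Define
$$N(k)=\sum_{j\ge2}\frac{\nu_j}{1+k\delta_j},\qquad \mathcal H=\sum_{j\ge2}\frac{\nu_j}{\delta_j},\qquad B(k)=\frac{k}{\bar\sigma^2}\big\|(I+k^2\Delta)^{-1}\mathbf b\big\|^2 .$$
For equal noise levels, $\nu_j=1$ and $\mathcal H$ is Kemeny's constant of $W$. The function $N(k)$ is nonincreasing and $kN(k)$ is nondecreasing. Termwise comparison gives
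$$\frac{\mathcal H}{k+1/\delta}\le N(k)\le\frac{\mathcal H}k,\qquad n-1\le\mathcal H\le\frac{n-1}\delta,\tag{1.2}$$
$$B(k)\le\frac{\|\Delta^+\mathbf b\|^2}{\bar\sigma^2k^3}\le4B(k)\qquad\text{for }k\ge\delta^{-1/2}.\tag{1.3}$$

Section 2 defines the methods and Section 3 proves the lemmas. Section 4 contains the theorems, and Section 5 evaluates them on specific networks.

## 2. Algorithms

### 2.1. Network-Oblivious Methods

Let $\mathsf S$ be the forward shift on sequences. A *filter* is a sequence of real polynomials $(h_t(\lambda))_{t\ge0}$ for which there is a real polynomial $\chi(z,\lambda)$, monic in $z$, with two properties:

- $\chi(\mathsf S,\lambda)h(\lambda)=0$;
- all roots of $\chi(\cdot,\lambda)$ lie in the closed unit disc for $\lambda\in[\underline\lambda,1]$.

By the Cayley–Hamilton theorem, this covers the impulse response of any finite-state linear recursion whose coefficients are polynomials in $W$ and whose modes do not grow exponentially.

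**Definition 2.1.** A *network-oblivious method* is a pair of filters $(h,q)$ with $h_t(1)\to1$ and $\sum_tq_t(1)=1$, such that neither $h(\lambda)$ nor $q(\lambda)$ is the zero sequence for any $\lambda\in[\underline\lambda,1]$. Given $W$ and deterministic real stepsizes $(\alpha_k)$, it runs
$$\mathbf y_k=\sum_{s=0}^kq_{k-s}(W)\mathbf g_s,\qquad \mathbf x_{k+1}=\mathbf x_0-\sum_{t=0}^kh_{k-t}(W)\,\alpha_t\mathbf y_t .\tag{2.1}$$

The filters are chosen before the network. The stepsizes may depend on the network and on the problem. The conditions at $\lambda=1$ say that the network average behaves like SGD, possibly with momentum.

DSGD has $h_t=\lambda^{t+1}$ and $q=(1,0,0,\dots)$. Gradient tracking [14] has the same $h$, with $q_0=1$ and $q_t=-(1-\lambda)\lambda^{t-1}$ for $t\ge1$. A fixed momentum $\beta\in[0,1)$ convolves a filter with $(1-\beta)\beta^t$. A fixed number $\ell$ of gossip rounds replaces $\lambda$ by $\lambda^\ell$.

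EDAS is the recursion $\mathbf x_1=W(\mathbf x_0-\alpha_0\mathbf g_0)$ and
$$\mathbf x_{k+1}=W(2\mathbf x_k-\mathbf x_{k-1}-\alpha_k\mathbf g_k+\alpha_{k-1}\mathbf g_{k-1}).\tag{2.2}$$
It has $q=(1,0,\dots)$, $h_0=\lambda$, $h_1=2\lambda^2-\lambda$ and $\chi=z^2-2\lambda z+\lambda$. EXTRA differs only in the initial values of $h$.

### 2.2. Preliminary Analysis

All lower bounds use one scalar *test problem*:
$$f_i(x)=\frac\mu2(x-x^*)^2+b_i(x-x^*),\qquad\sum_ib_i=0,\qquad|x_{i,0}-x^*|\ge\frac{\bar\sigma}{\mu\sqrt n},\tag{2.3}$$
with independent noises $\xi_{i,k}\sim\mathcal N(0,\sigma_i^2)$. When working with (2.3), we replace $x$, $\alpha_k$, $\mathbf b$ by $\mu(x-x^*)/\bar\sigma$, $\mu\alpha_k$, $\mathbf b/\bar\sigma$. We may then assume $\mu=\bar\sigma=1$ and $x^*=0$, and (1.1) reads $\mathbb E\|\mathbf x_k\|^2\le C/k$.

Define strictly lower triangular matrices, indexed by times $k,s\ge0$, by
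$$G_{k,s}(\lambda)=\sum_{t=s}^{k-1}h_{k-1-t}(\lambda)\,\alpha_t\,q_{t-s}(\lambda),\qquad R=(I+G)^{-1}G .$$
They satisfy
$$G-R=GR=RG.\tag{2.4}$$
By triangularity, (2.4) remains true when rows and columns are restricted to one interval $\mathcal J$. We write $\|\cdot\|_{\mathcal J}$ for the Frobenius norm of the restriction.

**Lemma 2.2.** If (1.1) holds at time $k$ on the test problem, then
$$\sum_{j=1}^n\nu_j\sum_sR_{k,s}(\lambda_j)^2\le\frac Ck,\qquad\Big|1-\sum_sR_{k,s}(1)\Big|\le\sqrt{\frac Ck}.\tag{2.5}$$

*Proof.* Fix $j$, and put $X_k=u_j^\top\mathbf x_k$, $\beta=u_j^\top\mathbf b$ and $\zeta_s=u_j^\top\boldsymbol\xi_s$. By (2.1), $X_k=X_0-\sum_sG_{k,s}(\lambda_j)(X_s+\beta+\zeta_s)$. Hence
$$X_k=X_0\Big(1-\sum_sR_{k,s}(\lambda_j)\Big)-\sum_sR_{k,s}(\lambda_j)(\beta+\zeta_s).$$
The $\zeta_s$ are independent with variance $\nu_j$, so summing the variances over $j$ gives the first bound. For $j=1$ we have $\beta=0$ and $|X_0|\ge1$, so the mean gives the second. ∎

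The next lemma restates the eigendecomposition of [1, 3] in complex form. Let $D=W+\mathrm i(W\Delta)^{1/2}$. Its eigenvalues $\omega_j=\lambda_j+\mathrm i\sqrt{\lambda_j\delta_j}$ satisfy $\omega_1=1$ and, for $j\ge2$,
$$|\omega_j|^2=\lambda_j,\qquad|1-\omega_j|^2=\delta_j,\qquad\frac{\omega_j}{1-\omega_j}=\mathrm i\sqrt{\lambda_j/\delta_j}.\tag{2.6}$$

**Lemma 2.3.** The EDAS iterates are $\mathbf x_k=\operatorname{Re}\mathbf z_k$, where $\mathbf z_0=\mathbf x_0$ and $\mathbf z_{k+1}=D(\mathbf z_k-\alpha_k\mathbf g_k)$.

*Proof.* This is clear for $k\le1$. Since $D^2=2WD-W$,
$$\mathbf z_{k+1}=2W\mathbf z_k-W(\mathbf z_{k-1}-\alpha_{k-1}\mathbf g_{k-1})-\alpha_kD\mathbf g_k.$$
Taking real parts gives (2.2). ∎

## 3. Analysis

### 3.1. Supporting Lemmas

Fix a network-oblivious method and a positive integer $C$, and put $M=64C$. In this subsection, $K_0$, the positive constants $c,c_1,c_2,\dots$, and the constants in $\mathcal O(\cdot)$ depend only on the method, $\underline\lambda$ and $C$. Intervals consist of integers.

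We use the standard fact that a linear recurrent sequence tending to zero decays geometrically. It applies to $h_t(1)-1$, to $q_t(1)$, and to $Q_t-1$, where $Q_t=\sum_{l\le t}q_l(1)$.

The first lemma says that a method which keeps pace with SGD must keep moving.

**Lemma 3.1.** Suppose $K\ge K_0$ and (2.5) holds for all $k\ge K$. Then

(i) $|\alpha_t|\le c_1K^{-1/2}$ for all $t\ge K$;

(ii) some interval $\mathcal I\subset[2K,MK]$ satisfies $|\sum_{t\in\mathcal I}\alpha_t|\ge c_2$.

*Proof.* All quantities are evaluated at $\lambda=1$.

(i) Let $h_a$ and $q_{a'}$ be the first nonzero terms of the filters. Then $G_{k,s}=0$ for $k-s\le a+a'$. By (2.4), $G$ and $R$ agree on the next subdiagonal, so $R_{t+a+1,t-a'}=h_aq_{a'}\alpha_t$. Now apply (2.5).

(ii) Let $MK/2\le k\le MK$. By (2.5) and Cauchy–Schwarz,
$$\Big|\sum_{s<2K}R_{k,s}\Big|\le\sqrt{2KC/k}\le\tfrac14,\qquad\Big|1-\sum_sR_{k,s}\Big|\le\tfrac14.$$
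Thus $\sum_{s\ge2K}R_{k,s}\ge\frac12$.

Restrict $G$ and $R$ to $[2K,MK]$. We have just shown that $\|R\mathbf 1\|^2\ge MK/8$, and (2.5) gives $\|R\|^2\le CM$. Since $R\mathbf 1=(I-R)G\mathbf 1$, some entry of $G\mathbf 1$ has absolute value at least $2c_2$, where $c_2=1/(6+6\sqrt{CM})$. The entry in row $k$ equals
$$\sum_{t=2K}^{k-1}h_{k-1-t}\,\alpha_t\,Q_{t-2K}=\sum_{t=2K}^{k-1}\alpha_t+\mathcal O(K^{-1/2}),$$
by (i) and geometric decay. Take $K_0$ large. ∎

The second lemma is the core of the lower bound. It shows that noise entering a mode with eigenvalue $\lambda$ remains visible for about $1/(1-\lambda)$ iterations. Step 4 adapts the dilation argument of Turán's power sum method [15] to two time variables.

**Lemma 3.2.** Suppose the stepsizes satisfy (i) and (ii) of Lemma 3.1 for some constants $c_1,c_2>0$, and let $\mathcal J=[K,(M+1)K]$. There are $K_0$ and $c_3>0$, depending also on $c_1$ and $c_2$, such that for $K\ge K_0$ and all $\lambda\in[\underline\lambda,1]$,
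$$\|G(\lambda)\|_{\mathcal J}^2\ge\frac{c_3}{1+K(1-\lambda)} .$$

*Proof.* After multiplying the two polynomials, we may assume that one $\chi$, of degree $d$ in $z$, annihilates both filters. Let $A=\sum_{t\in\mathcal I}\alpha_t$, and let $P=h*q$ be the convolution.

**Step 1: a recurrence that ignores the stepsizes.** Put $\alpha_t=0$ for $t<0$. For $a,a'\ge0$ define
$$\Phi_t(a,a')=\sum_{l=-a'}^{a}h_{a-l}\,\alpha_{t+l}\,q_{a'+l}.$$
This equals $G_{t+a+1,\,t-a'}$ when $a'\le t$. For fixed $a'$, the terms with $l\le0$ form a linear combination of forward shifts of $h$ in the variable $a$. For fixed $a$, the terms with $l\ge1$ form a linear combination of forward shifts of $q$ in the variable $a'$. With $\mathsf S,\mathsf S'$ the shifts in $a,a'$, we obtain
$$\chi(\mathsf S)\chi(\mathsf S')\Phi_t=0.\tag{3.1}$$
The same argument with $\alpha\equiv1$ on all integers gives $\chi(\mathsf S)^2P=0$.

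By (i), shifting $\mathcal I$ by at most $2d$ changes $A$ by $\mathcal O(K^{-1/2})$. Hence, uniformly in $\lambda$,
$$\sum_{t\in\mathcal I}\Phi_t(a,a')=P_{a+a'}A+\mathcal O(K^{-1/2})\qquad(0\le a,a'\le2d).\tag{3.2}$$

**Step 2: $\lambda$ away from 1.** The sequence $P(\lambda)$ is nonzero and obeys a monic recurrence of order $2d$. By compactness, $\max_{a<2d}|P_a(\lambda)|\ge c$ on $[\underline\lambda,1]$. Apply (3.2) with the maximizing $a$ and with $a'=0$. Cauchy–Schwarz and $|\mathcal I|\le MK$ give $\|G\|_{\mathcal J}^2\ge c/K$. This proves the lemma outside any fixed neighbourhood of $\lambda=1$.

**Step 3: the slow roots.** Since $h_t(1)\to1$, the point $z=1$ is a root of $\chi(\cdot,1)$, of some multiplicity $r\ge1$. For $\lambda$ near 1, factor $\chi=\chi_1\chi_2$ into monic polynomials, where $\chi_1$ collects the $r$ roots $z_1,\dots,z_r$ near 1. The power sums of these roots are contour integrals of $z^l\partial_z\chi/\chi$. Hence the coefficients of $\chi_1$ and $\chi_2$ are real and analytic in $\lambda$. In particular,
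$$|z_i|\le1,\qquad\prod_i|z_i|=|\chi_1(0,\lambda)|\ge1-c_4(1-\lambda).\tag{3.3}$$

Let $\Psi_t=\chi_2(\mathsf S)\chi_2(\mathsf S')\Phi_t$. By (3.2),
$$\sum_{t\in\mathcal I}\Psi_t(0,0)=\gamma(\lambda)A+\mathcal O(K^{-1/2}),\qquad\gamma=(\chi_2(\mathsf S)^2P)_0.$$
At $\lambda=1$, the sequence $\chi_2(\mathsf S)^2P$ is annihilated by $(\mathsf S-1)^{2r}$, so it is a polynomial in its index. It converges to $\chi_2(1,1)^2\neq0$, because $P_t(1)\to1$. It is therefore constant, and $\gamma(1)\ne0$. For $\lambda$ near 1 and $K$ large, Cauchy–Schwarz now gives
$$\sum_{t\in\mathcal I}\Psi_t(0,0)^2\ge c/K.\tag{3.4}$$

**Step 4: dilation.** Let
$$\bar\eta=\Big\lfloor\min\Big\{\frac K{3d},\frac1{2c_4(1-\lambda)}\Big\}\Big\rfloor.$$
For $\lambda$ near 1 and $K$ large, $\bar\eta\ge cK/(1+K(1-\lambda))$. For an integer $1\le\eta\le\bar\eta$, write
$$\prod_{i=1}^r(z^\eta-z_i^\eta)=\sum_{l=0}^r\pi_lz^{l\eta}.$$
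By (3.3), $\sum_l|\pi_l|\le2^r$ and $|\pi_0|\ge\frac12$. This polynomial is divisible by $\chi_1$, so (3.1) gives $\sum_{l,l'}\pi_l\pi_{l'}\Psi_t(l\eta,l'\eta)=0$. Solving for the term $l=l'=0$ yields
$$\Psi_t(0,0)^2\le16^{r+1}\sum_{(l,l')\ne(0,0)}\Psi_t(l\eta,l'\eta)^2.$$

Each $\Psi_t(l\eta,l'\eta)$ is a combination, with bounded coefficients, of the entries $G_{t+l\eta+a+1,\;t-l'\eta-a'}$ with $0\le a,a'\le d$. For $t\in\mathcal I$, both indices lie in $\mathcal J$. For fixed $a,a'$ and $(l,l')\ne(0,0)$, distinct pairs $(t,\eta)$ give distinct entries. Summing over $t\in\mathcal I$ and $\eta\le\bar\eta$, and using (3.4), we get $\|G\|_{\mathcal J}^2\ge c\,\bar\eta/K$. ∎

The stability requirement enters through (3.3). Individual roots may move by $\sqrt{1-\lambda}$, as they do for EDAS. Their product moves only by $\mathcal O(1-\lambda)$, and none may leave the disc, so none can decay quickly.

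### 3.2. Preliminary Convergence Results

We now consider EDAS on a general problem, translated so that $x^*=0$. Let
$$\alpha_k=\frac\theta{\mu\tau},\qquad\tau=k+m,\qquad\epsilon_k=\mu\alpha_k,$$
where $\theta\ge28$ and $m\ge\theta\kappa$ is an integer. The formula also defines $\alpha_{-1}$ and $\alpha_{-2}$.

We subtract from $\mathbf z_k$ its linear responses to noise and to heterogeneity. Let $Y=D(I-D)^+$. By (2.6), $Y$ is purely imaginary and $Y^2=-W\Delta^+$. Define $\mathbf w_0=0$ and
$$\mathbf w_{k+1}=D\big((1-\epsilon_k)\mathbf w_k-\alpha_k\Pi^\perp\boldsymbol\xi_k\big),$$
$$\boldsymbol\phi_k=-\alpha_{k-1}Y\mathbf b-(\alpha_{k-2}-\alpha_{k-1})Y^2\mathbf b,\qquad\mathbf e_k=\mathbf z_k-\mathbf w_k-\boldsymbol\phi_k.$$
Note that $\Pi\mathbf e_k$ is real. Finally, put $\tilde\nabla F=\nabla F-\mathbf b$ and $\mathcal T_k(\mathbf e)=D(\mathbf e-\alpha_k\tilde\nabla F(\operatorname{Re}\mathbf e))$.

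**Lemma 3.3.** For all $k\ge0$,
$$\mathbb E\|\mathbf w_k\|^2\le\frac{2\theta^2\bar\sigma^2N(\tau)}{\mu^2\tau},\qquad\|\operatorname{Re}\boldsymbol\phi_k\|\le\frac{3\theta\|\Delta^+\mathbf b\|}{\mu\tau^2}.$$
Moreover,
$$\mathbf e_{k+1}=\mathcal T_k(\mathbf e_k)+\alpha_kD\mathbf r_k-\alpha_k\Pi\boldsymbol\xi_k,$$
where $\mathbf r_k$ depends only on samples before time $k$, and $\|\mathbf r_k\|\le2L\|\mathbf w_k\|+4\theta\kappa\|\Delta^+\mathbf b\|/\tau^2$.

*Proof.* For $j\ge2$ let $y_k=\mathbb E\|u_j^\top\mathbf w_k\|^2$ and $s_j=\theta^2\nu_j\bar\sigma^2/\mu^2$. Assumption 1.1 and (2.6) give
$$y_{k+1}\le(1-\delta_j)\Big(1-\frac\theta\tau\Big)y_k+\frac{s_j}{\tau^2}\le\Big(1-\frac2\tau-\frac{1+\tau\delta_j}{2\tau}\Big)y_k+\frac{s_j}{\tau^2}.$$
The function $\psi(\tau)=1/(\tau(1+\tau\delta_j))$ satisfies $\psi(\tau+1)\ge(1-2/\tau)\psi(\tau)$. By induction $y_k\le2s_j\psi(\tau)$, and summing over $j$ proves the first bound. The second follows from $\operatorname{Re}\boldsymbol\phi_k=(\alpha_{k-2}-\alpha_{k-1})W\Delta^+\mathbf b$.

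The identities $Y\mathbf b=D(\mathbf b+Y\mathbf b)$ and $Y^2\mathbf b=D(Y\mathbf b+Y^2\mathbf b)$ give
$$\boldsymbol\phi_{k+1}=D(\boldsymbol\phi_k-\alpha_k\mathbf b+\ddot\alpha_kY^2\mathbf b),\qquad\ddot\alpha_k=\alpha_{k-2}-2\alpha_{k-1}+\alpha_k\in[0,6\alpha_k/\tau^2].$$
Subtracting the recursions for $\mathbf w_k$ and $\boldsymbol\phi_k$ from Lemma 2.3 gives the stated recursion, with
$$\mathbf r_k=\tilde\nabla F(\operatorname{Re}\mathbf e_k)-\tilde\nabla F(\mathbf x_k)+\mu\mathbf w_k-(\ddot\alpha_k/\alpha_k)Y^2\mathbf b.$$
The bound on $\mathbf r_k$ follows from Lipschitz continuity. ∎

We consider two cases.

- **Case A.** Every $f_i$ is $\mu$-strongly convex. Set $\tau_0=\max\{m,\lceil8\theta\kappa/\sqrt\delta\rceil\}$.
- **Case B.** Only Assumption 1.2 is imposed on the costs, and $m\ge4\theta\kappa^2/\delta$. Set $\tau_0=m$. The offset prescribed in [1] satisfies this inequality.

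**Lemma 3.4.** In either case, for $\tau\ge\tau_0$ there are real quadratic forms $V_k$ with $\frac78\|\mathbf e\|^2\le V_k(\mathbf e)\le\frac98\|\mathbf e\|^2$ such that, whenever $\Pi\mathbf e$ is real,
$$V_{k+1}(\mathcal T_k(\mathbf e))\le(1-\epsilon_k/2)V_k(\mathbf e).$$

*Proof.* See Appendix A. ∎

## 4. Main Results

**Theorem 4.1.** For every network-oblivious method and every $C>0$ there is a constant $\Gamma$, depending only on the method, $\underline\lambda$ and $C$, with the following property. On the test problem (2.3), for every $W$, all noise levels, every $\mathbf b$ and every deterministic stepsize sequence,
$$N(K_T(C))\le\Gamma,\qquad\text{and hence}\qquad K_T(C)\ge\frac{\mathcal H}\Gamma-\frac1\delta .$$
If the stepsize is constant, then $N(T)\le\Gamma$ already holds when (1.1) is satisfied at a single time $T\ge\Gamma$.

*Proof.* We may take $C$ to be an integer and $K_T(C)$ to be finite. Let $K=\max\{K_T(C),K_0\}$ and $\mathcal J=[K,(M+1)K]$. Summing (2.5) over $k\in\mathcal J$ gives
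$$\sum_j\nu_j\|R(\lambda_j)\|_{\mathcal J}^2\le2CM.\tag{4.1}$$
By (2.4), $\|G\|_{\mathcal J}\le\|R\|_{\mathcal J}(1+\|G\|_{\mathcal J})$. Hence $\|R\|_{\mathcal J}\ge\frac12\min\{1,\|G\|_{\mathcal J}\}$. Lemmas 3.1 and 3.2 then give
$$\tfrac14\min\{1,c_3\}\,N(K)\le2CM.$$
Since $kN(k)$ is nondecreasing, $N(K_T(C))\le K_0N(K)$. This proves the first inequality, and (1.2) gives the second.

Now let $\alpha_k\equiv\alpha$, and suppose (1.1) holds at a large time $T$. The matrices $G_{k,s}=\alpha P_{k-1-s}$ and $R$ are Toeplitz. So the first sum in (2.5) is at most $C/T$ for every $k\le T$. The proof of Lemma 3.1(i) gives $|\alpha|=\mathcal O(T^{-1/2})$.

Let $\bar P=\sup_t|P_t(1)|$. If $|\alpha|\bar PT\le\frac14$, then the first $T+1$ rows of $R(1)=G-G^2+\cdots$ have absolute sums at most $\frac13$. This contradicts (2.5) when $T\ge4C$. Thus $|\alpha|\ge1/(4\bar PT)$.

Lemma 3.2 therefore applies with $K=\lfloor T/(M+1)\rfloor$ and $\mathcal I=[2K,MK]$, and (4.1) holds. As before, $N(T)\le N(K)=\mathcal O(1)$. ∎

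The last part of the theorem covers the other common convention, a constant stepsize tuned to a known horizon.

The analysis in [1] has to follow a dual optimum that moves with $\alpha_k$. The next theorem shows that this motion has an unavoidable cost.

**Theorem 4.2.** For every $C>0$ there is $\Gamma=\Gamma(C,\underline\lambda)$ such that EDAS, with any deterministic stepsizes and any $W$, satisfies $B(k)\le\Gamma$ for all $k\ge K_T(C)$ on the test problem.

*Proof.* Take $C$ to be an integer and $K\ge\max\{K_T(C),K_0\}$. It suffices to bound $B(K)$, because $B(k)\le K_0^4B(K_0)$ for $1\le k\le K_0$.

**Step 1: the stepsizes must decrease.** The network average performs SGD. So $y_k=\mathbb E(u_1^\top\mathbf x_k)^2$ satisfies $y_{k+1}=(1-\alpha_k)^2y_k+\alpha_k^2$, and
$$\alpha_k^2\le y_{k+1}-y_k+2\alpha_ky_k\le y_{k+1}-y_k+\tfrac12\alpha_k^2+2y_k^2.$$
Since $y_k\le C/k$ for $k\ge K$, summation gives $\sum_{k\ge\ell}\alpha_k^2\le8C^2/\ell$ for $\ell\ge K$.

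Let $\mathcal I$ be the interval from Lemma 3.1. Let $\mathcal I'=[M'K,2M'K)$, where $M'$ is a fixed integer with $M'\ge\max\{M,6CM/c_2\}$. By Cauchy–Schwarz,
$$\sum_{\mathcal I}|\alpha_k|\le2C\sqrt M,\qquad\sum_{\mathcal I'}|\alpha_k|\le3C.$$

**Step 2: the dual variable moves slowly.** Let $\hat{\mathbf x}_k=\mathbb E\mathbf x_k$ and $\varepsilon=\sqrt{C/K}$. Then $\|\hat{\mathbf x}_k\|\le\varepsilon$ for $k\ge K$. Put $\Lambda=(I+K^2\Delta)^{-1}$ and
$$\mathbf v_k=\Lambda\big(\alpha_k(\hat{\mathbf x}_k+\mathbf b)+\hat{\mathbf x}_{k+1}-\hat{\mathbf x}_k\big).$$
By (2.2), $\mathbf v_k-\mathbf v_{k-1}=-\Lambda W^{-1}\Delta\hat{\mathbf x}_{k+1}$. This has norm at most $\varepsilon/(\underline\lambda K^2)$ for $k\ge K$. Hence the averages $\bar{\mathbf v}$ and $\bar{\mathbf v}'$ of $\mathbf v_k$ over $\mathcal I$ and $\mathcal I'$ differ by $\mathcal O(\varepsilon/K)$.

On either interval, Step 1 and telescoping give $\sum\mathbf v_k=(\sum\alpha_k)\Lambda\mathbf b+\mathcal O(\varepsilon)$. Therefore
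$$c_2\|\Lambda\mathbf b\|\le MK\|\bar{\mathbf v}\|+\mathcal O(\varepsilon)\le MK\|\bar{\mathbf v}'\|+\mathcal O(\varepsilon)\le\frac{3CM}{M'}\|\Lambda\mathbf b\|+\mathcal O(\varepsilon).$$
By the choice of $M'$, $\|\Lambda\mathbf b\|=\mathcal O(\varepsilon)$. That is, $B(K)=\mathcal O(1)$. ∎

Apart from an initial term, $N$ and $B$ are the only obstacles for EDAS.

**Theorem 4.3.** Run EDAS with $\alpha_k=\theta/(\mu(k+m))$, where $\theta\ge28$ and $m\ge\theta\kappa$ is an integer. Let $\mathcal R=\|\mathbf x_0-\mathbf x^*\|^2+(\|\mathbf b\|^2+n\bar\sigma^2)/\mu^2$. In Case A or Case B, for $\tau=k+m\ge\tau_0$,
$$\mathbb E\|\mathbf x_k-\mathbf x^*\|^2\le c_\theta\Big[\frac{\bar\sigma^2}{\mu^2\tau}\big(1+\kappa^2N(\tau)+\kappa^2B(\tau)\big)+\mathcal R\,(\log\tau_0)\Big(\frac{\tau_0}\tau\Big)^{\theta/4}\Big],$$
where $c_\theta$ depends only on $\theta$.

*Proof.* The constant $c_\theta$ may change between displays. Let $k_0=\tau_0-m$, $v_k=\mathbb EV_k(\mathbf e_k)$ and
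$$U(\tau)=\frac{\bar\sigma^2}{\mu^2\tau}\big(1+\kappa^2N(\tau)\big)+\frac{\kappa^2\|\Delta^+\mathbf b\|^2}{\mu^2\tau^4}.$$
The term $\Pi\boldsymbol\xi_k$ is conditionally centered, and $\mathbb E\|\Pi\boldsymbol\xi_k\|^2\le\bar\sigma^2$. Apply Lemmas 3.3 and 3.4, with Young's inequality for the form $V_{k+1}$ and parameter $\epsilon_k/4$. For $k\ge k_0$,
$$v_{k+1}\le\Big(1-\frac{\epsilon_k}4\Big)v_k+\frac{6\epsilon_k}{\mu^2}\mathbb E\|\mathbf r_k\|^2+\frac{2\epsilon_k^2\bar\sigma^2}{\mu^2}\le\Big(1-\frac\theta{4\tau}\Big)v_k+\frac{c_\theta U(\tau)}\tau .$$
Since $\tau^4U(\tau)$ is nondecreasing, $U(\tau+1)\ge(1-4/\tau)U(\tau)$. As $\theta/4\ge5$, induction gives
$$v_k\le c_\theta U(\tau)+v_{k_0}(\tau_0/\tau)^{\theta/4}.$$

It remains to bound $v_{k_0}$. Because $\tau_0\ge\delta^{-1/2}$, we have $\|\boldsymbol\phi_{k_0}\|\le c_\theta\|\mathbf b\|/\mu$. Lemma 3.3 gives $\mathbb E\|\mathbf w_{k_0}\|^2\le c_\theta\mathcal R$. In Case B, $\mathbf z_{k_0}=\mathbf x_0$. In Case A,
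$$\|\mathbf x-\alpha_k\nabla F(\mathbf x)\|\le(1-\epsilon_k)\|\mathbf x\|+\epsilon_k\|\mathbf b\|/\mu,$$
and $D$ is nonexpansive, so
$$\mathbb E\|\mathbf z_{k+1}\|^2\le\mathbb E\|\mathbf z_k\|^2+\big(\epsilon_k\|\mathbf b\|^2+\epsilon_k^2n\bar\sigma^2\big)/\mu^2.$$
In both cases $v_{k_0}\le c_\theta\mathcal R\log\tau_0$. The theorem now follows from $\mathbf x_k=\operatorname{Re}(\mathbf e_k+\mathbf w_k+\boldsymbol\phi_k)$, Lemma 3.3 and (1.3). ∎

### 4.1. Transient Time

**Corollary 4.4.** Fix a network-oblivious method and $C$. For every $\delta\in(0,1-\underline\lambda]$ and $n\ge2\Gamma+1$, there is a mixing matrix with $1-\lambda_2=\delta$ on which, for the test problem and every stepsize sequence,
$$K_T(C)\ge\frac{n-1}{2\Gamma(1-\lambda_2)}.$$

*Proof.* For $W=(1-\delta)I+\delta\Pi$ we have $N(k)=(n-1)/(1+k\delta)$. Apply Theorem 4.1. ∎

For the upper bounds, we normalize the initial error and the heterogeneity per agent:
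$$\|\mathbf x_0-\mathbf x^*\|^2\le n\bar\sigma^2/\mu^2,\qquad\|\mathbf b\|^2\le n\bar\sigma^2.\tag{4.2}$$
Define
$$K_N(\Gamma)=\min\{k\ge1:N(k)\le\Gamma\}\le\lceil\mathcal H/\Gamma\rceil,\qquad K_B=(n/\delta^2)^{1/3}.$$

**Corollary 4.5.** Fix $\kappa$ and $\theta\ge28$. The following hold for EDAS, with constants independent of the network.

(a) Suppose (4.2) holds, every $f_i$ is $\mu$-strongly convex, and $m=\lceil\theta\kappa\rceil$. For every $\Gamma>0$ there is $C$ such that
$$K_T(C)\le\max\{K_N(\Gamma),\ \mathcal O(K_B)\}.$$

(b) For every $C$ there is $\Gamma$ such that every network with $n>32\Gamma$ admits a problem as in (a) on which, for every stepsize sequence,
$$K_T(C)\ge\max\{K_N(\Gamma),\ (4\Gamma)^{-1/3}K_B\}.$$

(c) Suppose (4.2) holds, only $f$ is assumed strongly convex, and $m=\lceil4\theta\kappa^2/\delta\rceil$. For a suitable $C$,
$$K_T(C)=\mathcal O\big(\mathcal H+\delta^{-1}(n/\delta^2)^{4/(\theta-4)}\big).$$

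*Proof.* Multiply the bound of Theorem 4.3 by $k\mu^2/\bar\sigma^2$. By (1.3) and (4.2), $B(\tau)\le n/(\delta^2\tau^3)$, which is at most 1 for $k\ge K_B$. The initial term contributes at most $3c_\theta n\tau_0\tau(\tau_0/\tau)^{\theta/4}$.

(a) Here $\tau_0=\mathcal O(\delta^{-1/2})=\mathcal O(K_B)$. For $k\ge\max\{\tau_0,K_B\}$, the initial term is $\mathcal O(n\tau_0^8/\tau^6)=\mathcal O(1)$. For $k\ge K_N(\Gamma)$ we have $N(\tau)\le\Gamma$.

(b) Use (2.3) with $|x_{i,0}-x^*|=\bar\sigma/\mu$ and $\mathbf b=\sqrt n\,\bar\sigma u_2$. Theorem 4.1 gives the first term. Let $k=\max\{K_T(C),\lceil\delta^{-1/2}\rceil\}$. Theorem 4.2 and (1.3) give $k\ge(4\Gamma)^{-1/3}K_B$. This exceeds $2\delta^{-1/2}$ when $n>32\Gamma$, so $k=K_T(C)$.

(c) Here $\tau_0=\mathcal O(1/\delta)$. The initial term is bounded once $\tau\ge\delta^{-1}(n/\delta^2)^{4/(\theta-4)}$. Also $N(\tau)\le1$ for $k\ge\mathcal H$, and $K_B\le\max\{n,1/\delta\}\le\max\{2\mathcal H,1/\delta\}$. ∎

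## 5. Examples

Let the noise levels be equal. Take $W=I-\mathcal L/(4d_{\max})$, where $\mathcal L$ is the graph Laplacian and $d_{\max}$ is the largest degree. The lower bounds below come from Theorem 4.1 and Corollary 4.5(b), and the upper bounds from Corollary 4.5(a).

**Ring.** The Laplacian eigenvalues are $4\sin^2(\pi l/n)\le40l^2/n^2$, so $N(k)\ge\frac12\lfloor n/\sqrt{40k}\rfloor$. Every oblivious method therefore has $K_T=\Omega(n^2)$. Since $\mathcal H\asymp n^2$ and $K_B\asymp n^{5/3}$, EDAS attains this order.

**Square grid.** The Laplacian eigenvalues are of order $(l^2+l'^2)/n$ for $0\le l,l'<\sqrt n$. Thus $\mathcal H\asymp n\log n$ and $1/\delta\asymp K_B\asymp n$. The optimal order is $n\log n$, and EDAS attains it.

On these two graphs, the lower bounds hold for every admissible choice of weights, since $\Delta\preceq\mathcal L$. If only $f$ is strongly convex, Corollary 4.5(c) gives $\mathcal O(n^{2+20/(\theta-4)})$ on rings and $\mathcal O(n^{1+12/(\theta-4)})$ on grids.

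The quadratic that appeared sharp in the simulations of [1] has curvature and heterogeneity growing with $n$, so it falls outside (4.2). The logistic regression experiment in [1] scaled as $n/\sqrt{1-\lambda_2}$. On a ring, this is the order $n^2$ proved here.

**Star.** The gap $\delta=1/(4(n-1))$ has multiplicity $n-2$, so $\mathcal H\asymp n^2\asymp n/\delta$. The bound of [1] is sharp on this graph, for the whole class.

**Two equal cliques joined by an edge.** The second Laplacian eigenvalue is at most $4/n$, by the test vector equal to $\pm1$ on the cliques. It is at least $4/(3n)$, by the bound $4/(n\cdot\text{diameter})$ of [17]. Hence $\delta\asymp n^{-2}$. The other gaps are at least $\frac14$, so
$$\frac{n-1}{1+k}\le N(k)\le1+\frac{4n}k.$$
Here heterogeneity dominates, and EDAS has transient time $\Theta(n^{5/3})$. For the whole class we obtain only $\Omega(n)$.

## 6. Conclusions

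No network-oblivious method improves the worst-case order $n/(1-\lambda_2)$ of [1], whatever its stepsizes. On an individual network the obstacle is $N(k)$. For strongly convex local costs under (4.2), EDAS matches it whenever $K_B$ is not dominant. The lower bounds do not cover data-dependent stepsizes, network-tuned coefficients, unbounded memory, or a separately averaged output. We also leave open the optimal heterogeneity term for the whole class.

## Appendix A. Proof of Lemma 3.4

Write $\epsilon=\epsilon_k$ and $\mathbf e=\mathbf x+\mathrm i\mathbf y$, where $\Pi\mathbf y=0$. Let $\mathbf p=\mathbf x-\alpha_k\tilde\nabla F(\mathbf x)$ and $\mathbf e'=\mathbf p+\mathrm i\mathbf y$, so that $\mathcal T_k(\mathbf e)=D\mathbf e'$. Since $\alpha_k\le1/L$, a gradient step on a $\mu$-strongly convex, $L$-smooth function is $(1-\epsilon)$-Lipschitz.

**Case A.** We add a small cross term to the norm, as in hypocoercivity arguments [16]. With transposition but no conjugation, define
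$$\mathcal Q(\mathbf e)=\operatorname{Re}\operatorname{tr}\big(\mathbf e^\top(I-D^2)^+\mathbf e\big),\qquad V_k(\mathbf e)=\|\mathbf e\|^2-\epsilon_k\mathcal Q(\mathbf e).$$
By (2.6) and $|1+\omega_j|\ge1$, the operator norm of $(I-D^2)^+$ is at most $\delta^{-1/2}$. Put $\rho=\epsilon\kappa\delta^{-1/2}\le\frac18$. Then $|V_k(\mathbf e)-\|\mathbf e\|^2|\le\rho\|\mathbf e\|^2$.

Since $D^\top=D$,
$$\mathcal Q(\mathbf e')-\mathcal Q(D\mathbf e')=\operatorname{Re}\operatorname{tr}(\mathbf e'^\top\Pi^\perp\mathbf e')=\|\Pi^\perp\mathbf p\|^2-\|\mathbf y\|^2.$$
Using $\|\mathbf p\|\le(1-\epsilon)\|\mathbf x\|$, we obtain
$$V_k(D\mathbf e')\le(1+\epsilon)\|\mathbf p\|^2+(1-\epsilon)\|\mathbf y\|^2-\epsilon\mathcal Q(\mathbf e')\le(1-\epsilon)\|\mathbf e\|^2-\epsilon\mathcal Q(\mathbf e').$$

We have $\|\mathbf e'-\mathbf e\|\le\epsilon\kappa\|\mathbf e\|$ and $\|\mathbf e'\|\le\|\mathbf e\|$, so $|\mathcal Q(\mathbf e')-\mathcal Q(\mathbf e)|\le2\rho\|\mathbf e\|^2$. Also $\epsilon_k-\epsilon_{k+1}\le\epsilon^2$, so replacing $V_k(D\mathbf e')$ by $V_{k+1}(D\mathbf e')$ adds at most $\epsilon\rho\|\mathbf e\|^2$. Altogether,
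$$V_{k+1}(D\mathbf e')\le V_k(\mathbf e)-\epsilon(1-3\rho)\|\mathbf e\|^2\le(1-\epsilon/2)V_k(\mathbf e).$$

**Case B.** Take $V_k=\|\cdot\|^2$, and note that $\epsilon\kappa^2\le\delta/4$. Comparing the average of $\mathbf p$ with a gradient step on $f$ gives
$$\|\Pi\mathbf e'\|\le(1-\epsilon)\|\Pi\mathbf e\|+\epsilon\kappa\|\Pi^\perp\mathbf e\|.$$
Also $\|\Pi^\perp\mathbf e'\|\le\|\Pi^\perp\mathbf e\|+\epsilon\kappa\|\mathbf e\|$. By convexity of the square and Young's inequality,
$$\|\Pi\mathbf e'\|^2\le(1-\epsilon)\|\Pi\mathbf e\|^2+\tfrac\delta4\|\Pi^\perp\mathbf e\|^2,$$
$$(1-\delta)\|\Pi^\perp\mathbf e'\|^2\le\big(1-\tfrac\delta2\big)\|\Pi^\perp\mathbf e\|^2+\tfrac{2\epsilon^2\kappa^2}\delta\|\mathbf e\|^2 .$$
By (2.6), the sum of the left sides is at least $\|D\mathbf e'\|^2$. Since $\epsilon\le\delta/4$ and $2\epsilon\kappa^2/\delta\le\frac12$, the sum of the right sides is at most $(1-\epsilon/2)\|\mathbf e\|^2$. ∎
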